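# A Sharp Comparison of the Time and Ratio Expected Average Costs for Stable Semi-Markov Control Processes on Borel Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare, policy by policy, the time and the ratio expected average costs of a semi-Markov control model on Borel spaces. We assume a minorization and a drift condition, not necessarily geometric, whose drift term dominates the mean costs and holding times. We also assume that, in steady state, costs and holding times are uniformly integrable and the mean holding time is bounded away from zero. We prove that: (i) the two costs of every history-dependent policy satisfy a two-sided inequality with a best possible constant; (ii) the two criteria therefore have exactly the same optimal policies; (iii) a policy has equal average costs for all admissible cost functions if it obeys an elementary renewal theorem, as every Markov policy does under an additional aperiodicity condition. These results require no compactness or continuity.

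## 1 Introduction

The long-run cost of a semi-Markov control process is usually measured in one of two ways. The *time expected average cost* (time-EAC) $J$ divides the expected cost up to time $t$ by $t$. The *ratio expected average cost* (ratio-EAC) $\Phi$ divides the expected cost of $n$ transitions by their expected duration. Our purpose is to determine how these numbers are related for an arbitrary policy in a stable model.

For countable state spaces and under recurrence conditions, Ross [11] proved that $J=\Phi$ for stationary policies, and Schäl [12] that the optimal values agree; see also [14]. Feinberg [4] studied finite constrained models, where mixtures of stationary policies distinguish the criteria even in the unichain case. For Borel spaces the closest works are those of Jaśkiewicz [7] and of Luque-Vásquez and Vega-Amaya [9]; see [8] for Feller transition laws. Under geometric drift, compactness, continuity and regularity conditions, their theorems state that $J=\Phi$ for stationary policies and that some stationary policy is optimal for both criteria. In [7] the mean holding times are bounded, and a corrigendum adds their uniform integrability over all state-action pairs. Neither condition is imposed in [9].

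These results produce one common optimal policy. They do not say whether every policy that is optimal, or nearly so, for one criterion has the same property for the other. Let $[\rho_-,\rho_+]$ be the smallest closed interval containing the average costs of the stationary policies. Let $\kappa$ be the ratio of the supremum to the infimum of their steady-state mean holding times. Under the growth, stability and integrability Assumptions 4.1, 4.2 and 4.4, Theorem 4.5 shows that *every* policy satisfies
$$(J-\rho_-)(\rho_+-\Phi)\le\kappa\,(\Phi-\rho_-)(\rho_+-J),$$
and the same inequality with $J$ and $\Phi$ interchanged. Thus the two sets of optimal policies are equal. Theorem 4.6 shows that no further restriction on $(J,\Phi)$ holds in general. Theorem 4.7 characterizes the policies whose two accumulated costs agree to first order. Theorem 4.8 extends the equality $J=\Phi$ to all Markov policies under an aperiodicity condition. To our knowledge these four theorems are new.

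The optimality theorems of [7] and [9] are recovered in Corollary 4.10, with a necessary correction to the latter. Example 4.11 shows that [9, Theorem 4.9] can fail when the optimal value is negative. We prove it when that value is nonnegative, and for any sign when the holding times are uniformly integrable at each state separately.

From [7], [9] and [12] we borrow the use of martingales stopped at the first transition after time $t$. We also use the residual kernel of a minorization [10] and the fixed point method of Vega-Amaya [13]. For the main theorems we replace the optimality equation by inequalities with bounded solutions. The sharp constant comes from comparing one time horizon with a whole sequence of transition horizons.

Sections 2 and 3 describe the model and the criteria. Section 4 contains the assumptions, results and examples, and Section 5 the proofs.

Throughout, "measurable" means Borel measurable unless qualified. We write $\mu(u)=\int u\,d\mu$, $\|u\|=\sup|u|$, $s\wedge r=\min\{s,r\}$, $s\vee r=\max\{s,r\}$ and $s^+=s\vee0$.

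## 2 The model

We work with the model $(\mathbf X,\mathbf A,\{A(x)\},Q,G,C)$ of [9]:

- $\mathbf X$ and $\mathbf A$ are Borel spaces of states and controls.
- The set $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The class $\mathbb F$ of measurable maps $f:\mathbf X\to\mathbf A$ with graph in $\mathbb K$ is nonempty.
- If $a$ is used at $x$, the next state and the holding time have joint law $Q(dy|x,a)G(ds|x,a,y)$ on $\mathbf X\times[0,\infty)$, where $Q$ and $G$ are stochastic kernels. The marginal law of the holding time is $F(ds|x,a)$.
- A sojourn of length $s$ costs $C(x,a,s)$, where $C$ is measurable.

The *mean holding time* and the *mean cost*, both assumed finite, are
$$\tau(x,a)=\int s\,F(ds|x,a),\qquad c(x,a)=\int C(x,a,s)\,F(ds|x,a).$$

Let $z_n=(x_n,a_n)$ be the $n$th state-action pair and $\delta_{n+1}$ the ensuing holding time. Put
$$T_n=\delta_1+\dots+\delta_n,\qquad T_0=0,\qquad N(t)=\sup\{n:T_n\le t\},\qquad S_t=N(t)+1 .$$
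Stopping times refer to the filtration $\mathcal F_n=\sigma(x_0,a_0,\delta_1,\dots,\delta_n,x_n)$. In particular, $S_t$ is a stopping time.

A *policy* $\pi=\{\pi_n\}$ draws $a_n\in A(x_n)$ from a stochastic kernel $\pi_n$ given the history $(x_0,a_0,\delta_1,\dots,\delta_n,x_n)$. It is *Markov* if each $\pi_n$ depends only on $x_n$, and *stationary* if $a_n=f(x_n)$ for a fixed $f\in\mathbb F$. The class of all policies is $\Pi$. A policy $\pi$ and an initial state $x$ determine the law $P_x^\pi$ of the process and its expectation $E_x^\pi$.

We write $Qh(x,a)=\int h(y)Q(dy|x,a)$. A subscript $f$ on a function or kernel means that $a=f(x)$ is substituted.

## 3 Expected average cost criteria

As in [7] and [9, (12)–(14)], we express the criteria through the mean cost. Let $Z_n=\sum_{k<n}c(z_k)$ and
$$J_t(\pi,x)=E_x^\pi Z_{S_t},\qquad \Phi_n(\pi,x)=E_x^\pi Z_n,\qquad m_n=m_n(\pi,x)=E_x^\pi T_n .$$
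The *time-EAC* and the *ratio-EAC* are
$$J(\pi,x)=\limsup_{t\to\infty}\frac{J_t(\pi,x)}t,\qquad \Phi(\pi,x)=\limsup_{n\to\infty}\frac{\Phi_n(\pi,x)}{m_n}.$$
A policy is *optimal* for a criterion if it minimizes that criterion over $\Pi$ at every initial state.

## 4 Assumptions and Main Results

The first two assumptions concern growth and stability.

**Assumption 4.1.** For a measurable $w:\mathbf X\to[1,\infty)$ and a constant $L$, we have $|c(x,a)|\vee\tau(x,a)\le Lw(x)$ on $\mathbb K$.

**Assumption 4.2.** There are a probability measure $\nu$ on $\mathbf X$ and measurable functions $\phi:\mathbb K\to[0,1]$ and $W:\mathbf X\to[1,\infty)$ such that:

(a) $b:=\nu(W)<\infty$;

(b) $Q(\cdot|x,a)\ge\phi(x,a)\nu(\cdot)$ on $\mathbb K$;

(c) $QW(x,a)\le W(x)-w(x)+b\,\phi(x,a)$ on $\mathbb K$;

(d) $W$ is bounded on $\{w\le r\}$ for each $r$.

This is a Lyapunov condition of the type used by Hordijk [6].

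**Remark 4.3.** (a) The kernel $\widetilde Q=Q-\phi\nu$ is nonnegative and satisfies $\widetilde QW\le W-w$. Hence, for $f\in\mathbb F$ and $\eta_f=\sum_{k\ge0}\nu\widetilde Q_f^k$,
$$\sum_{k\ge0}\widetilde Q_f^kw\le W,\qquad 1\le\eta_f(\mathbf X)\le\eta_f(w)\le b. \tag{1}$$
Since $\phi_f=1-\widetilde Q_f1$, telescoping gives $\eta_f(\phi_f)=1$. Thus $\mu_f=\eta_f/\eta_f(\mathbf X)$ is invariant for $Q_f$. It is the only invariant probability measure, because iterating $\mu=\mu\widetilde Q_f+\mu(\phi_f)\nu$ gives $\mu=\mu(\phi_f)\eta_f$.

(b) After normalizing $\nu$, the stability hypothesis of [9] gives the *geometric* condition
$$Q\ge\phi\nu,\qquad \nu(w)<\infty,\qquad Qw\le\beta w+\phi\,\nu(w)\quad\text{for some }\beta\in(0,1). \tag{G}$$
This implies Assumption 4.2 with $W=w/(1-\beta)$. The hypotheses $QV\le\lambda V+\eta\mathbf 1_D$ and $Q\ge\delta\mathbf 1_D\nu$ of [7], where $V\ge1$ and $\lambda<1$, imply (G) with $w=V+\eta/\delta$ and $\phi=\delta\mathbf 1_D$.

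(c) Assumption 4.2 does not imply geometric ergodicity. Consider the chain on $\{1,2,\dots\}$ that moves from $x>1$ to $x-1$, and from $1$ according to a law $\nu$ with a second moment but no exponential moment. It satisfies the assumption with $\phi=\mathbf 1_{\{1\}}$, $w(x)=x$ and $W(x)=x^2$.

For measurable $u$ on $\mathbb K$ with $|u|/w$ bounded, let $\Lambda(u)=\sup_{f\in\mathbb F}\mu_f(u_f)$. Define
$$\theta_f=\mu_f(\tau_f),\qquad\theta_-=\inf_f\theta_f,\qquad\theta_+=\sup_f\theta_f,$$
$$e_r(x,a)=(|c(x,a)|-r)^++\int(s-r)^+F(ds|x,a).$$

**Assumption 4.4.** (a) $\theta_->0$. (b) $\Lambda(e_r)\to0$ as $r\to\infty$.

Part (a) allows arbitrarily short holding times at some states. It is weaker than the regularity condition of [9], which is
$$F([0,\sigma]\,|x,a)\le1-\epsilon\ \text{ on }\mathbb K,\quad\text{for some }\sigma,\epsilon>0. \tag{R}$$
By (1), part (b) holds if $|c|^q+\int s^qF(ds|\cdot)$ is at most a multiple of $w$ for some $q>1$. Another sufficient condition is given in Corollary 4.10.

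We call a measurable cost $c$ *admissible* if $|c|/w$ is bounded and $\Lambda((|c|-r)^+)\to0$. Every bounded cost is admissible. Under our assumptions the following numbers are finite:
$$\rho_f=\frac{\mu_f(c_f)}{\theta_f},\qquad\rho_-=\inf_f\rho_f,\qquad\rho_+=\sup_f\rho_f,\qquad\kappa=\frac{\theta_+}{\theta_-}.$$

**Theorem 4.5.** Let Assumptions 4.1, 4.2 and 4.4 hold. Fix $\pi\in\Pi$ and $x\in\mathbf X$, and write $J=J(\pi,x)$, $\Phi=\Phi(\pi,x)$.

(a) $E_x^\pi N(t)$ and $J_t(\pi,x)$ are finite. All limit points of $J_t(\pi,x)/t$ and $\Phi_n(\pi,x)/m_n$ lie in $[\rho_-,\rho_+]$, and those of $m_n/n$ lie in $[\theta_-,\theta_+]$. For $f\in\mathbb F$ we have $J(f,x)=\Phi(f,x)=\rho_f$. Hence $\rho_-$ is the optimal value of both criteria.

(b) The two costs satisfy
$$(J-\rho_-)(\rho_+-\Phi)\le\kappa\,(\Phi-\rho_-)(\rho_+-J), \tag{2}$$
$$(\Phi-\rho_-)(\rho_+-J)\le\kappa\,(J-\rho_-)(\rho_+-\Phi). \tag{3}$$

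(c) Consequently,
$$\frac{\Phi-\rho_-}\kappa\le J-\rho_-\le\kappa\,(\Phi-\rho_-),\qquad |J-\Phi|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(\rho_+-\rho_-).$$
In particular, a policy is time-EAC optimal if and only if it is ratio-EAC optimal.

For interior points, (2) and (3) say that $J$ and $\Phi$ are at distance at most $\log\kappa$ in Hilbert's projective metric on $(\rho_-,\rho_+)$; see [2] for this metric. The bound is exact in two senses.

**Theorem 4.6.** (a) Given $0<\theta_-\le\theta_+$ and $\rho_-<\rho_+$, there is a one-state model with these parameters, satisfying Assumptions 4.1, 4.2 and 4.4, in which every pair $(J,\Phi)\in[\rho_-,\rho_+]^2$ obeying (2) and (3) is attained by a policy.

(b) Take any model satisfying these assumptions with $\kappa>1$, and any initial state. The constant $\kappa$ cannot be lowered in (2) for the cost $c\equiv1$, nor in (3) for $c\equiv-1$. Thus $J=\Phi$ for all policies and all admissible costs if and only if $\kappa=1$.

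When $\kappa>1$, the criteria may still agree for a particular policy. The next result reduces agreement to a condition on the expected number of transitions.

**Theorem 4.7.** Let Assumptions 4.1, 4.2 and 4.4 hold, and fix $\pi$ and $x$. The following are equivalent:

(i) $\limsup_n n^{-1}E_x^\pi N(m_n)\le1$;

(ii) $E_x^\pi|T_n-m_n|=o(n)$;

(iii) $J_{m_n}(\pi,x)-\Phi_n(\pi,x)=o(n)$ for every admissible cost.

They imply that $J(\pi,x)=\Phi(\pi,x)$ for every admissible cost. Conversely, if $m_n/n$ converges and $J(\pi,x)=\Phi(\pi,x)$ for the single cost $c\equiv1$, then (i)–(iii) hold.

**Theorem 4.8.** Let Assumptions 4.1, 4.2 and 4.4 hold, and suppose that $\gamma:=\inf_f\nu(\phi_f)>0$. Then every Markov policy $\pi$, possibly randomized and nonstationary, satisfies (i)–(iii) at every $x$. In particular, $J(\pi,x)=\Phi(\pi,x)$.

The condition $\gamma>0$ holds in the setting of [7], where $\nu(D)=1$.

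To obtain an optimal stationary policy we add the compactness and continuity conditions of [9].

**Assumption 4.9.** For each $x$, the set $A(x)$ is compact and $c(x,\cdot)$ is lower semicontinuous. The functions $\tau(x,\cdot)$, $\phi(x,\cdot)$, $Qw(x,\cdot)$ and $Qu(x,\cdot)$, for every bounded measurable $u$, are continuous.

**Corollary 4.10.** Let (G) and Assumptions 4.1 and 4.9 hold, together with one of the following:

(U) $\tau>0$ and, for each fixed $x$, the laws $F(\cdot|x,a)$, $a\in A(x)$, are uniformly integrable;

(P) condition (R) holds and $\rho_-\ge0$.

Then some $f^*\in\mathbb F$ is optimal for both criteria, with value $\rho_-$. There is also a measurable $h^*$, with $|h^*|/w$ bounded, such that
$$h^*(x)=\min_{\pi\in\Pi}\big[J_t(\pi,x)-\rho_-E_x^\pi T_{S_t}+E_x^\pi h^*(x_{S_t})\big]\qquad\forall x\in\mathbf X,\ t>0, \tag{4}$$
and $f^*$ attains the minimum. In case (U), Assumption 4.4 holds, so Theorems 4.5–4.7 apply.

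The integrability in (U) is automatic when each $A(x)$ is finite. The next example shows that it cannot simply be omitted.

**Example 4.11.** Take one state and $\mathbf A=[0,1]$. Under $a=0$ the holding time is $2$. Under $a>0$ it is $1$ with probability $1-a$ and $1+1/a$ with probability $a$. Then $\tau\equiv2$, and for a constant cost $c$ all the hypotheses of [9, Theorem 4.9] hold. Every policy has $\Phi=c/2$, and every stationary policy has $J=c/2$.

Let $\pi$ use $a_k=2^{-k-3}$, $k\ge0$. With probability at least $3/4$ all holding times equal $1$, so $E^\pi S_t\ge3t/4$.

For $c\equiv1$, the policy $\pi$ is therefore ratio-EAC optimal but not time-EAC optimal. For $c\equiv-1$ we get $J(\pi)\le-3/4<-1/2$, so no stationary policy is time-EAC optimal. This contradicts [9, Theorem 4.9] as stated; the inequality preceding (37) there needs a nonnegative optimal value.

**Example 4.12.** Theorem 4.8 can fail when $\gamma=0$. Let $\mathbf X=\{0,1,2\}$, with deterministic moves $2\to1\to0$ of duration $1$. State $0$ has three controls: *fast* leads to $1$ in time $1$, *slow* leads to $1$ in time $3$, and *shift* leads to $2$ in time $1$. Let $c\equiv1$. Assumptions 4.1, 4.2 and 4.4 hold with $\nu$ concentrated at $0$, $\phi=\mathbf 1_{\{1\}}$, $w\equiv1$ and $(W(0),W(1),W(2))=(3,1,2)$.

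Start at $0$ and choose *fast* or *shift* with equal probabilities. At later visits to $0$, use *fast* at even stages and *slow* at odd stages. Under this Markov policy $T_n/n$ tends to $1$ or $2$, each with probability $1/2$. Hence $J=3/4$ and $\Phi=2/3$.

## 5 Proofs

When $\pi$ and $x$ are fixed, we omit them from the notation. Assumption 4.2 gives $EW(x_n)\le W(x)+nb$. Let $h$ be universally measurable with $|h|/W$ bounded, and let $S'\le S$ be bounded stopping times. Optional stopping yields
$$E\sum_{S'\le k<S}[h(x_k)-Qh(z_k)]=Eh(x_{S'})-Eh(x_S). \tag{5}$$
Taking $h=W$ and using monotone convergence, we obtain for every stopping time $S$
$$E\sum_{k<S}w(x_k)\le W(x)+b\,ES. \tag{6}$$

We use the following facts from [1, Lemma 7.30 and Propositions 7.47, 7.48, 7.50].

- Upper semianalytic (u.s.a.) functions are universally measurable. They include the Borel functions and are closed under sums, nonnegative multiples and pointwise limits.
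- If $h$ is u.s.a. and $|h|/W$ is bounded, then $Qh$ is u.s.a. Hence so is $\widetilde Qh=Qh-\phi\,\nu(h)$.
- If $u$ is u.s.a. on $\mathbb K$, then $\sup_{a\in A(x)}u(x,a)$ is u.s.a. When finite, this supremum is attained within any $\varepsilon>0$ by a universally measurable selector.

Given a finite measure on $\mathbf X$, such a selector agrees almost everywhere with a member of $\mathbb F$. Indeed, take a Borel version and replace it by a fixed member of $\mathbb F$ wherever its graph leaves $\mathbb K$.

**Lemma 5.1.** Let Assumption 4.2 hold.

(a) For bounded measurable $u$ on $\mathbb K$ and $\varepsilon>0$, there is a bounded universally measurable $h$ such that
$$u+Qh\le\Lambda(u)+h+\varepsilon w\quad\text{on }\mathbb K.$$

(b) If $v$ is measurable on $\mathbb K$, $0\le v\le\ell w$, and $S$ is a stopping time with finite mean, then
$$E\sum_{k<S}v(z_k)\le\ell W(x)+b\,\Lambda(v)\,ES.$$

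**Proof of Lemma 5.1.** Let $v$ be bounded and measurable, and let $0<\alpha<1$. The map $h\mapsto\sup_a[v+\alpha\widetilde Qh]$ is a monotone contraction on the complete metric space of bounded u.s.a. functions. Let $h_{\alpha,v}$ be its fixed point. Iteration from $0$ shows that $\|h_{\alpha,v}\|\le\|v\|/(1-\alpha)$, and that $|h_{\alpha,v}|\le\ell W$ whenever $|v|\le\ell w$. We claim that
$$\nu(h_{\alpha,v})\le\sup_{f\in\mathbb F}\sum_{k\ge0}\alpha^k\nu\widetilde Q_f^kv_f. \tag{7}$$

Take a universally measurable $\varepsilon$-maximizer $g$ in the fixed point equation. As in (1), the measure $\eta_g=\sum_k\nu\widetilde Q_g^k$ has mass at most $b$. Choose $f\in\mathbb F$ equal to $g$ $\eta_g$-almost everywhere. By induction, $\nu\widetilde Q_f^k=\nu\widetilde Q_g^k$ for all $k$, so
$$h_{\alpha,v}\le v_f+\alpha\widetilde Q_fh_{\alpha,v}+\varepsilon\qquad\eta_f\text{-a.e.}$$
Integrate against $\alpha^k\nu\widetilde Q_f^k$ and sum over $k$. This gives (7) up to an error of at most $\varepsilon b$, and the claim follows.

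(a) Put $v=u-\Lambda(u)$, $\ell=\|v\|$, $h=h_{\alpha,v}$ and
$$\varepsilon_\alpha=\sup_x\frac{1\wedge[(1-\alpha)W(x)]}{w(x)}.$$
Splitting $\mathbf X$ into $\{w\le r\}$ and $\{w>r\}$, we see from Assumption 4.2(d) that $\varepsilon_\alpha\to0$ as $\alpha\uparrow1$. Since $\eta_f(v_f)\le0$ and $1-\alpha^k=(1-\alpha)\sum_{i<k}\alpha^i$,
$$\sum_k\alpha^k\nu\widetilde Q_f^kv_f\le\ell\sum_k(1-\alpha^k)\nu\widetilde Q_f^k1\le\ell\,\eta_f\Big((1-\alpha)\sum_i\alpha^i\widetilde Q_f^i1\Big).$$
By (1), the last integrand is at most $1\wedge[(1-\alpha)W]\le\varepsilon_\alpha w$. Hence (7) gives $\nu(h)\le\ell b\varepsilon_\alpha$. The two bounds on $h$ also give $(1-\alpha)\widetilde Qh\le\ell\varepsilon_\alpha w$. Therefore
$$v+Qh=v+\alpha\widetilde Qh+(1-\alpha)\widetilde Qh+\phi\,\nu(h)\le h+\ell(1+b)\varepsilon_\alpha w.$$
It remains to take $\alpha$ close to $1$.

(b) The functions $h_{j/(j+1),\,v\wedge j}$ increase with $j$ to a function $h$ with $0\le h\le\ell W$. Monotone convergence, (7) and (1) give $v+\widetilde Qh\le h$ and $\nu(h)\le b\Lambda(v)$. Thus $v\le h-Qh+b\Lambda(v)$. Apply (5) between $0$ and $S\wedge n$, and let $n\to\infty$. ■

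For $r>0$, introduce the truncations
$$c^r=(c\wedge r)\vee(-r),\qquad\tau^r=\int(s\wedge r)F(ds|\cdot),\qquad\chi_k^r=(|c(z_k)|-r)^++(\delta_{k+1}-r)^+.$$
Then $|c-c^r|+(\tau-\tau^r)=e_r\le2Lw$. Conditioning and Lemma 5.1(b) give, for stopping times with finite mean,
$$E\sum_{k<S}\chi_k^r\le2LW(x)+b\,\Lambda(e_r)\,ES. \tag{8}$$

**Lemma 5.2.** Let Assumptions 4.1, 4.2 and 4.4 hold. Suppose that $\Lambda(q_0+q_1c+q_2\tau)\le0$ for real $q_0,q_1,q_2$, and put $Y_n=q_0n+q_1Z_n+q_2T_n$. Then
$$E\max_{0\le i\le l\le n}(Y_l-Y_i)=o(n).$$

**Proof of Lemma 5.2.** Let $q=|q_1|+|q_2|$ and $u=q_0+q_1c^r+q_2\tau^r$, so that $\Lambda(u)\le q\Lambda(e_r)$. Take $h$ from Lemma 5.1(a). The variables
$$M_{k+1}=q_2[\delta_{k+1}\wedge r-\tau^r(z_k)]+h(x_{k+1})-Qh(z_k)$$
are uniformly bounded martingale differences, and
$$Y_{k+1}-Y_k\le q\Lambda(e_r)+\varepsilon w(x_k)+q\chi_k^r+h(x_k)-h(x_{k+1})+M_{k+1}.$$
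The first three terms on the right are nonnegative, and the next two telescope. Doob's inequality gives $E\max_{l\le n}|M_1+\dots+M_l|=O(\sqrt n)$. By (6) and (8),
$$\limsup_n\frac1nE\max_{i\le l\le n}(Y_l-Y_i)\le q(1+b)\Lambda(e_r)+\varepsilon b.$$
Let $\varepsilon\downarrow0$ and $r\to\infty$. ■

**Lemma 5.3.** Let Assumptions 4.1, 4.2 and 4.4 hold, and put $n(t)=\lceil2t/\theta_-\rceil$. Then $ES_t$ is at most a constant times $1+t$. Moreover, there are random variables $\Delta_t\ge0$ with $E\Delta_t=o(t)$ such that, almost surely,
$$t<T_{S_t}\le t+\Delta_t, \tag{9}$$
and, for all $0\le i\le l\le S_t\vee n(t)$,
$$\theta_-(l-i)-\Delta_t\le T_l-T_i\le\theta_+(l-i)+\Delta_t, \tag{10}$$
$$\rho_-(T_l-T_i)-\Delta_t\le Z_l-Z_i\le\rho_+(T_l-T_i)+\Delta_t. \tag{11}$$

**Proof of Lemma 5.3.** Lemma 5.2 applies to each of the sequences
$$\theta_-n-T_n,\qquad T_n-\theta_+n,\qquad\rho_-T_n-Z_n,\qquad Z_n-\rho_+T_n.$$
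Let $R_n$ be the largest of the four resulting maxima. Then $ER_n=o(n)$.

Fix $r$ with $\Lambda(e_r)\le\theta_-/2$, so that $\Lambda(-\tau^r)\le-\theta_-/2$. For each $\varepsilon>0$, Lemma 5.1(a) supplies a bounded $h$ with
$$\theta_-/2\le\tau^r+h-Qh+\varepsilon w.$$
For $n\le n'$, sum this inequality over $S_t\wedge n\le k<S_t\wedge n'$. The range is empty unless $T_n\le t$. Also $\sum_{k<S_t}(\delta_{k+1}\wedge r)\le t+r$, even if $S_t=\infty$. Hence (5) and (6) give
$$\frac{\theta_-}2E[S_t\wedge n'-S_t\wedge n]\le(t+r)P(T_n\le t)+2\|h\|+\varepsilon\big(W(x)+bE[S_t\wedge n']\big). \tag{12}$$
Taking $n=0$ and $\varepsilon=\theta_-/(4b)$, and letting $n'\to\infty$, proves the bound on $ES_t$.

Next take $n=n(t)$. Then $P(T_n\le t)\le P(R_n\ge t)\to0$ as $t\to\infty$. Since $\varepsilon$ is arbitrary, (12) gives
$$E(S_t-n(t))^+=o(t). \tag{13}$$

Set $\Delta_t=R_{S_t\vee n(t)}+T_{S_t}-t$. Then (9)–(11) hold. The $k$th increment of each of the four sequences is bounded in absolute value by a constant times $1+|c(z_k)|+\delta_{k+1}$. Also $T_{S_t}-t\le\delta_{S_t}$. Thus, for every $r>0$ and a constant $K$ independent of $r$ and $t$,
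$$\Delta_t\le R_{n(t)}+r+K\Big[(1+2r)(S_t-n(t))^++\sum_{k<S_t}\chi_k^r\Big].$$
By (8) and (13), $\limsup_tE\Delta_t/t$ is at most a constant times $\Lambda(e_r)$. Let $r\to\infty$. ■

**Proof of Theorem 4.5.** (a) Finiteness follows from Lemma 5.3 and (6). To locate the limit points of $J_t/t$, take expectations in (9) and (11) with $i=0$ and $l=S_t$. For $m_n/n$ and $\Phi_n/m_n$, use (10) and (11) with $i=0$, $l=n$ and $t=\theta_-n$.

Applying this to the model with $A(x)=\{f(x)\}$ gives
$$\frac{J_t(f,x)}t\to\rho_f,\qquad\frac{m_n(f,x)}n\to\theta_f,\qquad\frac{\Phi_n(f,x)}n\to\theta_f\rho_f. \tag{14}$$
In that model Assumption 4.4(b) holds by dominated convergence. So (14) requires only Assumptions 4.1 and 4.2 and $\theta_f>0$.

(b) The case $\rho_-=\rho_+$ is trivial. Otherwise rescale the cost so that $\rho_+-\rho_-=1$. Put
$$U_n=Z_n-\rho_-T_n,\qquad V_n=\rho_+T_n-Z_n=T_n-U_n.$$
By (9) and part (a), the numbers
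$$j:=J-\rho_-=\limsup_t\frac{EU_{S_t}}t,\qquad p:=\Phi-\rho_-=\limsup_n\frac{EU_n}{m_n}$$
belong to $[0,1]$. With $\Psi(s)=\kappa s/(1+(\kappa-1)s)$, inequalities (2) and (3) become $j\le\Psi(p)$ and $p\le\Psi(j)$.

For $Y=U$ or $Y=V$, and for $i,l\le S_t\vee n(t)$ in either order,
$$Y_i\le Y_l+(T_i-T_l)^++\Delta_t. \tag{15}$$
For $i\le l$ this follows from one side of (11). For $i>l$ it follows from the other side and $U+V=T$.

*Step 1: $p\le\Psi(j)$.* For $t=\theta_+n$, relations (9), (10) and (15) give $U_n\le U_{S_t}+2\Delta_t$. For $t=\theta_-n$, they give $V_{S_t}\le V_n+3\Delta_t$. Therefore
$$EU_n\le j\theta_+n+o(n),\qquad m_n-EU_n=EV_n\ge(1-j)\theta_-n-o(n).$$
It follows that $(1-j)EU_n\le\kappa j(m_n-EU_n)+o(n)$. Rearranging and dividing by $m_n$ gives $(1-j+\kappa j)p\le\kappa j$, as required.

*Step 2: $j\le\Psi(p)$.* We may assume $p<1$. Fix $q\in(p,1)$. There is a constant $K$ such that $EU_n\le qm_n+K$ for all $n$. Let $\zeta=1-1/\kappa$, with the convention $\zeta^0=1$, and define the transition horizons
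$$k_i=\big\lfloor(1-\zeta^i)\,t/\theta_-\big\rfloor\le n(t),\qquad i=0,1,\dots$$
Since $\kappa(1-\zeta)=1$, relations (9) and (10) give, for $i\ge1$,
$$T_{S_t}-T_{k_{i-1}}\le\zeta^{i-1}t+\theta_-+2\Delta_t,\qquad T_{k_i}-T_{k_{i-1}}\le\zeta^{i-1}t+\theta_++\Delta_t.$$
The larger of the two left-hand sides equals $(T_{S_t}-T_{k_i})^++T_{k_i}-T_{k_{i-1}}$. Hence (15) yields
$$U_{S_t}\le U_{k_i}-T_{k_i}+T_{k_{i-1}}+\zeta^{i-1}t+\theta_++3\Delta_t.$$
Taking expectations,
$$EU_{S_t}\le m_{k_{i-1}}-(1-q)m_{k_i}+\zeta^{i-1}t+o(t). \tag{16}$$

Multiply (16) by $q(1-q)^{i-1}$ and sum over $1\le i\le I$. Since $k_0=0$, the terms involving $m$ telescope to $-q(1-q)^Im_{k_I}\le0$. Dividing by $t$ and letting $t\to\infty$ gives
$$\big[1-(1-q)^I\big]\,j\le\frac q{1-(1-q)\zeta}=\Psi(q).$$
Let $I\to\infty$ and then $q\downarrow p$.

(c) On $[0,1]$ we have $\Psi(s)\le\kappa s$. The maximum of $\Psi(s)-s$ is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, attained at $s=1/(1+\sqrt\kappa)$. Both estimates now follow from (b). The first shows that $J=\rho_-$ if and only if $\Phi=\rho_-$. ■

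**Proof of Theorem 4.6.** We use mixed stationary policies, as in [4]. Given $f,g\in\mathbb F$, follow $f$ forever with probability $\lambda$ and $g$ forever otherwise. This mixture is realized by a member of $\Pi$: randomize at the first stage where $f$ and $g$ prescribe different controls, and afterwards read the outcome from the history. By (14),
$$J=\lambda\rho_f+(1-\lambda)\rho_g,\qquad\Phi=\frac{\lambda\theta_f\rho_f+(1-\lambda)\theta_g\rho_g}{\lambda\theta_f+(1-\lambda)\theta_g}. \tag{17}$$
If $\rho_f>\rho_g$ and $0<\lambda<1$, it follows that
$$\frac{(J-\rho_g)(\rho_f-\Phi)}{(\Phi-\rho_g)(\rho_f-J)}=\frac{\theta_g}{\theta_f}. \tag{18}$$

(a) Take $\mathbf A=[\theta_-,\theta_+]\times[\rho_-,\rho_+]$, and let the control $(s,\rho)$ have duration $s$ and cost $s\rho$. The assumptions hold with $w=W=\phi=1$.

Mix $f=(s,\rho_+)$ and $g=(s',\rho_-)$. The choice of $\lambda$ gives any $J\in(\rho_-,\rho_+)$. The choice of $s$ and $s'$ gives any value in $[1/\kappa,\kappa]$ for (18), and this value determines $\Phi$. Thus every interior pair satisfying (2) and (3) is attained. The only other such pairs are $(\rho_-,\rho_-)$ and $(\rho_+,\rho_+)$, which stationary policies attain.

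(b) For $c\equiv1$ we have $\rho_f=1/\theta_f$. Take $\lambda=1/2$, and let $\theta_f\to\theta_-$ and $\theta_g\to\theta_+$. Then $\rho_f\to\rho_+$ and $\rho_g\to\rho_-$. By (17) and (18), $(J,\Phi)$ tends to an interior pair giving equality in (2). For $c\equiv-1$ both costs in (17) change sign, and the limit gives equality in (3).

Finally, if $\kappa=1$, then $J=\Phi$ by Theorem 4.5(c). ■

**Proof of Theorem 4.7.** Write $D_n=E|T_n-m_n|$. By (10) with $t=\theta_-n$,
$$m_n-m_k\le\theta_+(n-k)+o(n),\quad\text{uniformly in }k\le n. \tag{19}$$

*(i) implies (ii).* Let
$$H(t)=ES_t=\sum_{k\ge0}P(T_k\le t),\qquad H_0(t)=\#\{k\ge0:m_k\le t\}.$$
Both are $O(1+t)$. If $m_n\le t<m_{n+1}$, then $H_0(t)=n+1$, while (i) gives $H(t)\le H(m_{n+1})\le n+o(n)$. Thus $(H-H_0)^+(t)=o(t)$. Integrating against $n^{-1}e^{-t/n}dt$ yields
$$\sum_{k\ge0}\big[Ee^{-T_k/n}-e^{-m_k/n}\big]\le o(n).$$

The $k$th term equals $e^{-m_k/n}E\psi((T_k-m_k)/n)$, where $\psi(y)=e^{-y}-1+y\ge0$. Since $m_n=O(n)$, it follows that
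$$\sum_{k\le n}E\psi\big((T_k-m_k)/n\big)=o(n).$$
For every $\varepsilon>0$, convexity gives a constant $K_\varepsilon$ with $|y|\le\varepsilon+K_\varepsilon\psi(y)$ on $\mathbb R$. Hence $\sum_{k\le n}D_k=o(n^2)$.

For $k\le n$ we have $D_n\le D_k+2(m_n-m_k)$. Average this over $(1-\varepsilon)n\le k\le n$ and use (19). We obtain $\limsup_nD_n/n\le2\theta_+\varepsilon$, which proves (ii).

*(ii) implies (iii) and $J=\Phi$.* Apply Lemma 5.3 to the admissible cost under consideration, and let $\bar\rho=|\rho_-|\vee|\rho_+|$. For large $n$ and $t\in[m_n,m_{n+1}]$ we have $n\le n(t)$. By (9), (11) and (19),
$$|J_t-\Phi_n|\le\bar\rho\,E|T_{S_t}-T_n|+E\Delta_t\le\bar\rho\,(D_n+m_{n+1}-m_n)+(1+\bar\rho)E\Delta_t=o(n),$$
uniformly in such $t$. This gives (iii). These intervals cover a half-line, and $m_{n+1}/m_n\to1$, so it also gives $J=\Phi$.

*(iii) implies (i).* Take $c\equiv1$, for which $J_t=H(t)$ and $\Phi_n=n$.

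For the last assertion, suppose that $m_n/n\to\theta$. The equality $J=\Phi$ for $c\equiv1$ means that $\limsup_tH(t)/t=1/\theta$. Evaluating at $t=m_n$ gives (i). ■

The next lemma is a Doeblin-type estimate, uniform over Markov policies. Let $P_\xi^\pi$ denote the law of the process with initial distribution $\xi$. For $B\ge b$, define
$$d_l(B)=\sup\big|P_\xi^\pi(x_l\in\Gamma)-P_{\xi'}^\pi(x_l\in\Gamma)\big|.$$
The supremum is over Markov policies $\pi$, Borel sets $\Gamma$, and probability measures with $\xi(W),\xi'(W)\le B$.

**Lemma 5.4.** If Assumption 4.2 holds and $\gamma>0$, then $d_l(B)\downarrow0$ as $l\to\infty$, for every $B\ge b$.

**Proof of Lemma 5.4.** Monotonicity holds because Markov kernels contract total variation. The selection facts above give $\nu(\inf_a\phi(\cdot,a))=\gamma$. Hence the transition kernel of a Markov policy at stage $k$ has the form $\widetilde P_k+\phi_k\nu$, where
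$$\widetilde P_k\ge0,\qquad\widetilde P_kW\le W-w,\qquad\nu(\phi_k)\ge\gamma.$$

Let $\mathbf X_0=\{w\le8b\}$, and choose an integer $l_0\ge2\sup_{\mathbf X_0}W$. Start at $y\in\mathbf X_0$. Let $\xi_i$ be the law of $x_i$, and put $p_i=\xi_{i-1}(\phi_{i-1})$. Then $\xi_i\ge p_i\nu$, and so $p_{i+1}\ge\gamma p_i$.

The measures $\widetilde P_0\cdots\widetilde P_{i-1}(\cdot|y)$ are dominated by $\xi_i$. Their masses start at $1$, decrease by at most $p_i$ at step $i$, and have sum at most $W(y)$. The mass at step $l_0$ is therefore at most $1/2$, and $p_1+\dots+p_{l_0}\ge1/2$. Consequently
$$\xi_{l_0}\ge2\lambda\nu,\qquad\text{where }\lambda=\gamma^{l_0}/(4l_0)\le1/4. \tag{20}$$

Now let $\xi(W),\xi'(W)\le B$ and $n=\lceil B\rceil$. By (6) and Markov's inequality,
$$\sum_{k<n}\big[P_\xi^\pi(x_k\notin\mathbf X_0)+P_{\xi'}^\pi(x_k\notin\mathbf X_0)\big]\le\frac{2(B+nb)}{8b}\le\frac n2.$$
Thus, for some $k<n$, both laws of $x_k$ give $\mathbf X_0$ probability at least $1/2$. Applying (20) to the shifted policy shows that both laws of $x_{k+l_0}$ dominate $\lambda\nu$.

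Subtract $\lambda\nu$ from each law and normalize. The resulting probability measures have $W$-moment at most $B'=2[B+(n+l_0)b]$. Therefore
$$d_{l+n+l_0}(B)\le(1-\lambda)\,d_l(B').$$
Since $\lambda$ does not depend on $B$, the number $d=\sup_B\lim_ld_l(B)\le1$ satisfies $d\le(1-\lambda)d$. Hence $d=0$. ■

**Proof of Theorem 4.8.** We verify condition (ii) of Theorem 4.7. Fix $r$ and put
$$g_k(y)=\int\tau^r(y,a)\,\pi_k(da|y)\in[0,r],\qquad Y_n=\sum_{k<n}g_k(x_k).$$
For $i\ge k+l$, the function $y\mapsto E[g_i(x_i)|x_k=y]$ has oscillation at most $r\,d_l(B)$ on $\{W\le B\}$. Comparing its values at two independent copies of $x_k$ gives
$$|\operatorname{Cov}(g_k(x_k),g_i(x_i))|\le r^2\big[d_l(B)+2P(W(x_k)>B)\big].$$

Given $s>0$, choose $B\ge b$ with $W\le B$ on $\{w\le s\}$. Summing the covariances and using (6), we get
$$\limsup_nn^{-2}\operatorname{Var}Y_n\le r^2\,[d_l(B)+4b/s].$$
Letting $l\to\infty$ and then $s\to\infty$ shows that $\operatorname{Var}Y_n=o(n^2)$.

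The variables $\delta_{k+1}\wedge r-g_k(x_k)$ are martingale differences bounded by $r$. Thus
$$E|T_n-m_n|\le2E\sum_{k<n}\chi_k^r+r\sqrt n+\sqrt{\operatorname{Var}Y_n}.$$
By (8), $\limsup_nn^{-1}E|T_n-m_n|\le2b\Lambda(e_r)$. Let $r\to\infty$. ■

**Proof of Corollary 4.10.** Under Assumption 4.9, $Qv(x,\cdot)$ is continuous for every measurable $v$ with $|v|/w$ bounded [5, Lemma 8.3.7(a)]. Hence so is $\widetilde Qv(x,\cdot)$. This extends to universally measurable $v$: along a convergent sequence of controls, use a Borel version of $v$ common to the countably many measures involved.

*Step 1.* We show that, for u.s.a. functions $v_j$ on $\mathbf X$,
$$0\le v_j\le\ell w,\quad v_j\downarrow0\quad\Longrightarrow\quad\sup_f\mu_f(v_j)\to0. \tag{21}$$
Let $\mathcal Tv(x)=\sup_a\widetilde Qv(x,a)$. Dini's theorem on $A(x)$ and induction on $k$ give $\mathcal T^kv_j\downarrow0$ as $j\to\infty$. By (G), $\mathcal T^kv_j\le\ell\beta^kw$. Dominated convergence now gives
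$$\sup_f\mu_f(v_j)\le\sup_f\eta_f(v_j)\le\sum_k\nu(\mathcal T^kv_j)\to0.$$

In case (U), apply (21) to $v_j=\sup_ae_j(\cdot,a)$ to obtain Assumption 4.4(b). Apply it also to $v_j=\sup_a\mathbf 1\{\tau(\cdot,a)<1/j\}$, which decreases to $0$ because $\tau(x,\cdot)$ has a positive minimum. For some $j$ we get $\sup_f\mu_f(v_j)\le1/2$, and so $\theta_-\ge1/(2j)$. Thus Assumption 4.4 holds.

In case (P), we have $\tau^\sigma\ge\sigma\epsilon$. Hence $\theta_-\ge\sigma\epsilon$ and
$$\sigma\epsilon\,ES_t\le E\sum_{k<S_t}(\delta_{k+1}\wedge\sigma)\le t+\sigma.$$
In both cases, therefore, $\rho_-$ is finite and $ES_t=O(1+t)$.

*Step 2.* We solve the optimality equation by the method of [13]. A Borel function on $\mathbb K$ that is lower semicontinuous on each compact set $A(x)$ has a Borel minimizer [3, Corollary 1]. Thus $h\mapsto\min_a[c-\rho_-\tau+\widetilde Qh]$ is a $\beta$-contraction on the measurable functions with finite norm $\|h/w\|$. Let $h^*$ be its fixed point and $f^*\in\mathbb F$ a minimizer. Iteration gives
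$$\nu(h^*)\le\eta_f(\tau_f)(\rho_f-\rho_-)\qquad\forall f\in\mathbb F,$$
with equality for $f^*$. Since $0<\eta_f(\tau_f)\le Lb$, we conclude that $\nu(h^*)=0$ and $\rho_{f^*}=\rho_-$. Hence
$$h^*\le c-\rho_-\tau+Qh^*\quad\text{on }\mathbb K,\quad\text{with equality along }f^*. \tag{22}$$

By (6), $\sum_{k\le S_t}w(x_k)$ is integrable. Apply (5) and (22) between $0$ and $S_t\wedge n$, and let $n\to\infty$. Dominated convergence gives (4).

*Step 3.* By (14), $J(f^*,x)=\Phi(f^*,x)=\rho_-$. In case (U), Theorem 4.5 completes the proof.

In case (P), (22) gives $\Phi_n\ge\rho_-m_n+h^*(x)-Eh^*(x_n)$ for every policy. By (G), $Ew(x_n)$ is bounded in $n$. Also $m_n\ge\sigma\epsilon n$. Thus $\Phi\ge\rho_-$.

For the time-EAC, Lemma 5.1(b) applied to $(w-r)^+$ and $S_t+1$ gives
$$Ew(x_{S_t})\le r+W(x)+b\,\Lambda\big((w-r)^+\big)(ES_t+1).$$
Together with (21), this shows that $Ew(x_{S_t})=o(t)$. Since $\rho_-\ge0$ and $T_{S_t}>t$, identity (4) yields $J_t\ge\rho_-t-o(t)$. Hence $J\ge\rho_-$. ■
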